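\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\m}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\LL}{\operatorname{LL}}

\title{\bf Time-Uniform Harnack Inequalities and Gradual Release: Sectional Curvature Characterized by Ex-Post R\'enyi Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion on a Riemannian manifold, started at a confidential statistic, can be revealed backwards in time, so that the noise decreases until an analyst chooses to stop. We study the R\'enyi privacy cost of this gradual release and answer a question of Chang, Jiang, Mostajeran and Hu. Under a lower Bakry--\'Emery Ricci bound, we prove a dimension-free Harnack inequality that holds at every reverse stopping time. Its exponent is within a universal factor of the exponent in Wang's fixed-time inequality, and is asymptotic to it when large. On compact symmetric spaces and Stiefel manifolds, the Euclidean budget holds with no loss. In general the fixed-time budget fails under adaptive stopping, and the correction is governed by sectional curvature. For order $\alpha$, small sensitivity $\Delta$ and least sectional curvature $-\kappa<0$, it is $(\kappa/3)\alpha\Delta^2\log\log(1/t)$ to leading order as $t\downarrow0$, and the constant is sharp. The correction is bounded exactly when the sectional curvature is nonnegative.
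\end{abstract}

\section{Introduction}

Statistics such as mean directions, subspaces and covariance matrices take values in Riemannian manifolds. Several differentially private mechanisms release them without leaving the manifold \citep{reimherr,jiang,chang}. These mechanisms fix the noise level in advance.

An analyst often has an accuracy target and does not know which noise level will meet it. Gradual release addresses this by publishing less and less noisy versions of one statistic and charging only for the last \citep{kouf,ligett}. In Euclidean space, \citet{whitehouse} do so by running a Brownian path backwards. \citet{raisa} proved that their mechanism satisfies an ex-post form of R\'enyi differential privacy (RDP), a notion also introduced by \citet{ghazi}. The charge is exactly the budget of one Gaussian release at the final noise level.

\subsection{Motivation}

\citet{chang} privatize a manifold-valued summary of sensitivity $\Delta$ by running Brownian motion or Langevin dynamics for a fixed time $t$. If the curvature of the generator is at least $-K$, the Harnack inequality of \citet{wang97} gives $(\alpha,\varepsilon_0(t))$-RDP \citep{mironov}, where
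\begin{equation}\label{eq:eps0}
\varepsilon_0(t)=\frac{\alpha\Delta^2}{4\theta(t)},\qquad \theta(t)=\int_0^te^{-2Ks}\,ds .
\end{equation}
Their Section~7.1 asks whether releases along one trajectory can be charged according to a stopping time chosen from the observed path, and whether Harnack arguments can be made uniform in time.

For a final time fixed in advance, the Markov property gives the answer. The difficulty is adaptive stopping. In Euclidean space each refinement is a fresh Gaussian mechanism, whatever has been seen so far. On a manifold the information in the next refinement depends on the current point, and Wang's inequality controls only its average. An analyst can therefore continue when the next step is unusually informative and stop otherwise. A union bound over time scales, in the manner of \citet{howard}, leaves an additive charge that does not vanish with $\Delta$. That charge accumulates when many small releases are composed.

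\subsection{Our contribution}

We first prove a time-uniform version of Wang's inequality under the same curvature hypothesis (Theorem~\ref{thm:harnack}). For $\alpha\ge2$, an analyst who stops at a random time $\tau$ may be charged
\[
\min\Big\{60\,\varepsilon_0(\tau),\ \ \varepsilon_0(\tau)+\frac{2\log\big(1+(\alpha-1)\varepsilon_0(\tau)\big)+7}{\alpha-1}\Big\}.
\]
This does not depend on the dimension, the sectional curvature or the number of releases. The proof solves the analyst's optimal stopping problem in an $L^r$ norm whose exponent moves with time. Hypercontractivity makes each step of the recursion a contraction.

We then determine how close the charge can be to the Euclidean one. On compact symmetric spaces and Stiefel manifolds, $\alpha\Delta^2/(4\tau)$ is valid for every order and sensitivity (Theorem~\ref{thm:exact}). On a general manifold with least sectional curvature $-\kappa<0$, the best charge for small $\Delta$ and $\tau$ has the form
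\[
\alpha\Delta^2\Big(\frac1{4\tau}+\frac\kappa3\log\log\frac1\tau+\cdots\Big),
\]
in the sense of Theorems~\ref{thm:upper} and~\ref{thm:lower}. Gradual release is thus always free to first order, and its correction detects sectional curvature. In particular, \eqref{eq:eps0} with the best $K$ is not a valid ex-post budget on a sphere or a hyperbolic space.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the published results we use. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:app} applies them to Fr\'echet means with a private stopping rule. Section~\ref{sec:disc} lists what remains open. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background and Notations}

Throughout, $(\m,g)$ is a complete connected Riemannian manifold of dimension $m$, with distance $d$ and Laplace--Beltrami operator $\Delta_g$. We fix a smooth potential $V$, put $L=\Delta_g-\langle\nabla V,\nabla\rangle$, and assume
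\[
\Ric+\nabla^2V\ge-K\qquad\text{for some }K\in\mathbb R .
\]
The diffusion $X$ generated by $L$ does not explode. We write $\PP_x$ for its law started at $x$, $P_t$ for its semigroup, and $p_t(x,z)$ for its smooth positive transition density. Derivatives of $p_t$ always act on the starting point.

The Brownian mechanism of \citet{chang} has $V=0$. Their Langevin mechanism has $V=\lambda d^2(o,\cdot)/2$ on a Hadamard manifold with $\Ric\ge-K_0$, so that $K=K_0-\lambda$.

\subsection{Reverse Martingales and Stopping Times}

We work on the space of continuous paths, together with an independent random seed for the analyst. Let $\G_t$ be generated by the seed and $(X_s)_{s\ge t}$. These $\sigma$-fields grow as $t$ decreases, and all martingale terminology for $(\G_t)$ refers to that direction. A \emph{reverse stopping time} is a random variable $\tau\in(0,\infty)$ with $\{\tau\ge t\}\in\G_t$ for all $t$. Let $\G_\tau$ consist of the events $E$ with $E\cap\{\tau\ge t\}\in\G_t$ for all $t$.

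For $x,y\in\m$ set
\[
\Lambda_t=\Lambda_t^{x,y}=\frac{p_t(x,X_t)}{p_t(y,X_t)} .
\]
By the Markov property, $\Lambda_t$ is the density of $\PP_x$ with respect to $\PP_y$ on $\G_t$. It is therefore a continuous $\PP_y$-martingale of mean one. Optional sampling on $\{\tau\ge t\}$, followed by $t\downarrow0$, gives
\begin{equation}\label{eq:LR}
d\PP_x=\Lambda_\tau\,d\PP_y\qquad\text{on }\G_\tau .
\end{equation}

\subsection{Harnack Inequalities and Hypercontractivity}

\begin{proposition}[\citealp{wang97}]\label{prop:wang}
For $q>1$ and bounded measurable $f\ge0$,
\[
(P_tf(x))^q\le P_tf^q(y)\exp\Big(\frac{q\,d^2(x,y)}{4(q-1)\theta(t)}\Big).
\]
\end{proposition}

By H\"older duality, as in \citet{ac} and \citet{chang}, this gives
\begin{equation}\label{eq:moment}
\E_y\Lambda_t^\lambda\le\exp\Big(\frac{\lambda(\lambda-1)d^2(x,y)}{4\theta(t)}\Big),\qquad\lambda\notin(0,1).
\end{equation}
For $\lambda<0$ one exchanges $x$ and $y$.

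\begin{proposition}[Local hypercontractivity; \citealp{bbg}; see also {\citealp[Section~2.3]{wang14}}]
Let $0<s<t$ and $1<a<b$ with $(b-1)/(a-1)=\theta(t)/\theta(s)$. For bounded measurable $f\ge0$,
\[
\big(P_s[(P_{t-s}f)^b]\big)^{1/b}\le(P_tf^a)^{1/a}.
\]
\end{proposition}

We use the dual form. Let $r(t)=1+c\,\theta(t)$ with $c>0$. For $s<t$ and $\varphi\ge0$, the variable $\E_y[\varphi(X_s)\mid\G_t]$ is a function of $X_t$, and
\begin{equation}\label{eq:hyper}
\big\|\E_y[\varphi(X_s)\mid\G_t]\big\|_{r(t)}\le\|\varphi(X_s)\|_{r(s)},
\end{equation}
with norms taken under $\PP_y$. Indeed, take $a,b$ conjugate to $r(t),r(s)$. Then $\E_y[f(X_t)\varphi(X_s)]=\E_y[P_{t-s}f(X_s)\varphi(X_s)]\le\|f(X_t)\|_a\|\varphi(X_s)\|_{r(s)}$.

\begin{proposition}[\citealp{hamilton}]\label{prop:hamilton}
If $\m$ is compact, with nonnegative sectional curvature and $\nabla\Ric=0$, then every positive solution of $\partial_tu=\Delta_gu$ on $t>0$ satisfies $\nabla^2\log u\ge-g/(2t)$.
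\end{proposition}

\subsection{Short-Time Behavior of the Kernel}

\begin{proposition}[{\citealp[Theorem~3.1]{ludewig}}]\label{prop:short}
On compact sets of pairs $(x,z)$ that avoid the cut locus, and for $0<t\le1$,
\[
p_t(x,z)=(4\pi t)^{-m/2}e^{-d^2(x,z)/4t}\big(\Phi(x,z)+O(t)\big),
\]
where $\Phi$ is smooth and positive and the remainder is $O(t)$ in $C^2$.
\end{proposition}

For $V\neq0$ the cited theorem is applied to the nonnegative Schr\"odinger operator $-e^{-V/2}Le^{V/2}$. For $V=0$ one has the classical expansion $\Phi(\Exp_z\xi,z)=1+\Ric(\xi,\xi)/12+O(|\xi|^3)$.

\section{Main Results}\label{sec:main}

\subsection{Ex-Post R\'enyi Differential Privacy}

In gradual release, a curator starts $X$ at the summary $f(D)$. The analyst asks for $X_t$ at decreasing times, choosing each one from the earlier answers. The last time $\tau$ is a reverse stopping time, and the transcript is $\G_\tau$-measurable.

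\begin{definition}
Let $\alpha>1$. A continuous function $\varepsilon:(0,\infty)\to[0,\infty)$ is an \emph{ex-post budget of order $\alpha$} for $(x,y)$ if, for every reverse stopping time $\tau$,
\begin{equation}\label{eq:expost}
\E_y\big[\Lambda_\tau^\alpha\,e^{-(\alpha-1)\varepsilon(\tau)}\big]\le1 .
\end{equation}
\end{definition}

Suppose this holds for $(f(D),f(D'))$ whenever $D,D'$ are adjacent. By \eqref{eq:LR}, gradual release with charge $\varepsilon(\tau)$ is then $\alpha$-ex-post RDP. Such guarantees survive post-processing and add under adaptive composition \citep[Theorems~4.2 and~4.4]{raisa}.

It suffices to check \eqref{eq:expost} for $\tau$ with finitely many values. A general $\tau$ can be rounded down to finer and finer finite grids, truncated at the smallest grid point, and Fatou's lemma applies. Also, the left side of \eqref{eq:expost} equals $\E_x[(\Lambda_\tau e^{-\varepsilon(\tau)})^{\alpha-1}]$. By Jensen's inequality, a budget of one order is therefore a budget of every smaller order.

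\subsection{A Time-Uniform Dimension-Free Harnack Inequality}

Define the increasing function
\[
A(h)=\min\{60h,\ h+2\log(1+h)+7\},\qquad h\ge0 .
\]

\begin{theorem}\label{thm:harnack}
Assume $\Ric+\nabla^2V\ge-K$. Let $x,y\in\m$, $\alpha\ge2$ and $h(t)=\alpha(\alpha-1)d^2(x,y)/(4\theta(t))$. For every reverse stopping time $\tau$,
\begin{equation}\label{eq:main}
\E_y\big[\Lambda_\tau^\alpha\,e^{-A(h(\tau))}\big]\le1 .
\end{equation}
Consequently, for $q=\alpha/(\alpha-1)$ and every $\G_\tau$-measurable $F\ge0$,
\begin{equation}\label{eq:TUH}
(\E_xF)^q\le\E_y\big[F^q\,e^{(q-1)A(h(\tau))}\big].
\end{equation}
\end{theorem}

Inequality \eqref{eq:TUH} follows from \eqref{eq:main} by \eqref{eq:LR} and H\"older's inequality. With $\tau=t$, $F=f(X_t)$ and $h$ in place of $A(h)$, it is Proposition~\ref{prop:wang}. Inequality \eqref{eq:main} gives the budget stated in the introduction. Orders $1<\alpha<2$ inherit the budget of order $2$, which is at most $120\,\varepsilon_0$.

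\begin{remark}
The factor $60$ is not optimized. Independent releases with doubling budgets lose at most a factor $4$, which is better for small $h$. The ratio $A(h)/h$ is below $4$ for $h\ge4$ and tends to $1$. Corollary~\ref{cor:fail} shows that $A(h)$ cannot be replaced by $h$.
\end{remark}

\subsection{The Euclidean Budget on Compact Symmetric Spaces}

We will use the following consequence of the convexity of $\varphi(s)+as^2$:
\begin{equation}\label{eq:convex}
\varphi''\ge-2a\ \text{on }[0,\alpha]\quad\Longrightarrow\quad\alpha\varphi(1)-(\alpha-1)\varphi(0)\le\varphi(\alpha)+\alpha(\alpha-1)a .
\end{equation}

\begin{theorem}\label{thm:exact}
Let $V=0$. Suppose that $\m$ satisfies the hypotheses of Proposition~\ref{prop:hamilton}, or that $\m=G/H$ with the metric induced by a bi-invariant metric on a compact connected Lie group $G$. Then $\alpha d^2(x,y)/(4t)$ is an ex-post budget of order $\alpha$, for all $\alpha>1$ and $x,y\in\m$.
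\end{theorem}

\begin{proof}
In both cases $\nabla^2\log p_t(\cdot,z)\ge-g/(2t)$. In the second, $G\to G/H$ is a Riemannian submersion with totally geodesic fibers. Solutions of the heat equation and geodesics therefore lift to $G$, where Proposition~\ref{prop:hamilton} applies.

Let $\gamma$ be a geodesic of speed $d(x,y)$ with $\gamma(0)=y$ and $\gamma(1)=x$, and put $w=\gamma(\alpha)$. Applying \eqref{eq:convex} to $\log p_t(\gamma(\cdot),X_t)$ gives
\[
\Lambda_t^\alpha\,e^{-\alpha(\alpha-1)d^2(x,y)/4t}\le\Lambda_t^{w,y}.
\]
By \eqref{eq:LR}, the right side has mean one at every reverse stopping time.
\end{proof}

This covers spheres, projective spaces, Grassmannians, rotation groups, and Stiefel manifolds with the canonical metric.

\subsection{Sectional Curvature and the Cost of Stopping}

Put $\LL(t)=\log\log\max\{1/t,e\}$.

\begin{definition}
A continuous function $\beta:(0,\infty)\to(0,\infty)$ is \emph{admissible} on $\mathcal N\subset\m$ if there is $c>0$ with the following property. Whenever $y\in\mathcal N$, $\alpha>1$ and $\alpha d(x,y)\le c$, the function $\alpha d^2(x,y)\beta$ is an ex-post budget of order $\alpha$ for $(x,y)$.
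\end{definition}

\begin{theorem}\label{thm:upper}
Let $\mathcal N$ be compact, and let the sectional curvature be at least $-\kappa$ on a neighborhood of $\mathcal N$, where $\kappa\ge0$. For every $b>1$ there is $C_0$ such that
\[
\beta(t)=\frac1{4t}+\frac{b\kappa}3\LL(t)+C_0
\]
is admissible on $\mathcal N$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $y\in\m$ and $\alpha>1$. Suppose that $\alpha d^2(x,y)\beta$ is an ex-post budget of order $\alpha$ for $(x,y)$, for all $x$ near $y$.
\begin{enumerate}
\item[(i)] If some plane in $T_y\m$ has curvature $-\kappa<0$, then
\[
\limsup_{t\downarrow0}\frac{\beta(t)-1/(4t)}{\LL(t)}\ge\frac\kappa3 .
\]
\item[(ii)] If $V=0$, then $\limsup_{t\downarrow0}\big(\beta(t)-1/(4t)\big)\ge-\Ric(v,v)/12$ for every unit vector $v\in T_y\m$.
\end{enumerate}
\end{theorem}

The two theorems together give the characterization in the title.

\begin{corollary}
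For any potential $V$ as above, $\m$ has nonnegative sectional curvature if and only if every compact set has an admissible function of the form $1/(4t)+C$. If $\m$ is compact and $m\ge2$, then
\[
\inf\Big\{a\ge0:\ \tfrac1{4t}+a\LL(t)+C\ \text{is admissible on $\m$ for some }C\Big\}=\tfrac13\max\{0,-\min\sec\}.
\]
\end{corollary}

\begin{corollary}\label{cor:fail}
Suppose that, for some $\alpha>1$, the fixed-time budget $\alpha d^2(x,y)/(4\theta(t))$ is an ex-post budget for every $y$ and all $x$ near $y$. Then the sectional curvature is nonnegative. If also $V=0$ and $-K=\inf\Ric$, then $K=0$.
\end{corollary}

\begin{proof}
We have $1/(4\theta(t))=1/(4t)+K/4+O(t)$, so Theorem~\ref{thm:lower}(i) gives the first claim. In the second case it follows that $K\le0$. Part (ii) gives $K/4\ge K/12$, so $K\ge0$.
\end{proof}

Thus, with the best $K$, the fixed-time Brownian budget fails ex post on spheres and hyperbolic spaces of dimension at least two, and on every Ricci-flat manifold that is not flat. The Langevin budget fails on every Hadamard manifold other than $\mathbb R^m$.

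The source of the effect is visible in \eqref{eq:obs} below. The observed Fisher information in a direction $v$ contains the term $-\langle R(v,u)u,v\rangle/3$, where $u$ is the rescaled displacement. At a fixed time $u$ is nearly a standard Gaussian, and averaging produces Ricci curvature. An analyst who may stop can wait until $u$ lies far out in a chosen plane. The law of the iterated logarithm limits how far.

\section{Application to Generalized Fr\'echet Means}\label{sec:app}

Let $f(D)$ be the Fr\'echet $p$-mean of $D=(x_1,\dots,x_n)$. Assume that it is unique, lies in a fixed closed ball, and has sensitivity at most $\Delta$. Suitable bounds are given by \citet{reimherr} for $p=2$, where $\Delta$ has order $1/n$, and by \citet{chang} for other $p$.

Fix times $t_1>\dots>t_N$, a target $Q_*$ and a clipping radius $R$. The loss
\[
Q_D(z)=\frac1n\sum_{i=1}^n\min\{d(z,x_i),R\}^p
\]
has sensitivity $s=R^p/n$. As in \citet{ligett} and \citet{whitehouse}, we test it with the AboveThreshold procedure.
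\begin{enumerate}
\item Sample one path $X$ from $f(D)$, and draw $\nu_0$ from the Laplace law of scale $2s/\varepsilon_1$.
\item For $k=1,2,\dots$, publish $X_{t_k}$ and draw $\nu_k$ from the Laplace law of scale $4s/\varepsilon_1$.
\item Stop with $\tau=t_k$ as soon as $Q_D(X_{t_k})+\nu_k\le Q_*+\nu_0$, or when $k=N$.
\end{enumerate}

\begin{proposition}
If $\varepsilon$ is an ex-post budget of order $\alpha$ for all pairs of adjacent summaries, this procedure is $\alpha$-ex-post RDP with charge $\varepsilon(\tau)+\varepsilon_1$.
\end{proposition}

\begin{proof}
For a fixed path, the probability of stopping at $k$ depends only on the first $k$ points. It changes by a factor at most $e^{\varepsilon_1}$ between adjacent datasets \citep[Theorem~3.23]{dr}. The transcript thus has likelihood ratio at most $e^{\varepsilon_1}\Lambda_\tau$. Under $D'$, the rule is a reverse stopping time with seed $(\nu_k)$, so \eqref{eq:expost} applies.
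\end{proof}

For example, take $p=2$, fix $\alpha$, and let the times be of order $\Delta^2$, so that the budgets are of order one. Theorem~\ref{thm:upper} gives the charge $\varepsilon_0(\tau)+\varepsilon_1+O(n^{-2}\log\log n)$, uniformly in $N$, for both the Brownian and the Langevin mechanism.

\section{Discussions and Future Works}\label{sec:disc}

\subsection{The Best Dimension-Free Exponent}
We have not determined the best constant in Theorem~\ref{thm:harnack} for small $h$, nor whether the logarithmic term is needed for large $h$. The constants $c$ and $C_0$ in Theorem~\ref{thm:upper} depend on the local geometry and are not explicit.

\subsection{Random Walks}
Our guarantees concern exact diffusions. \citet{chang} also ask about geodesic random walks, which we do not treat. The analytic inputs to Theorem~\ref{thm:harnack} are only \eqref{eq:moment} and \eqref{eq:hyper}, so the natural next step is to prove discrete versions of these two inequalities.

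\appendix
\section{Supplemental material}

We write $d=d(x,y)$ and assume $d>0$, the other case being trivial.

\subsection{Proof of Theorem~\ref{thm:harnack}}

Expectations and norms are under $\PP_y$. We construct a supermartingale of mean at most one that dominates $\Lambda^\alpha e^{-A(h)}$. It is built from a Snell envelope, a standard tool for bounds at all stopping times; see \citet{ramdas}.

\medskip\noindent\emph{Step 1: a fixed-time estimate.} At a time $t$, with $h=h(t)$, set
\[
Z=\alpha(1-\Lambda),\qquad H=\max\{\Lambda^\alpha+Z,\ 2Z\},\qquad r=1+\frac1{12h}.
\]
Then $Z$ is a martingale of mean zero. Also $H\ge1$ is a convex function of $\Lambda$, hence a submartingale. The exponent $r$ has the form required in \eqref{eq:hyper}. We claim that
\begin{equation}\label{eq:H}
\E H^r\le\tfrac25\,e^{18hr},\qquad\|\Lambda^\alpha\|_r\le e^{h+1/6}.
\end{equation}
The second bound follows from \eqref{eq:moment}, because $h(\alpha r-1)/(\alpha-1)\le h+2h(r-1)$.

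For the first, put $\xi=\alpha\log\Lambda$ and $\delta=1/(2\alpha)\le1/4$. By \eqref{eq:moment}, and by Jensen's inequality for exponents in $(0,1)$, we have $\E\Lambda^\lambda\le\exp((\lambda-\frac12)^2d^2/4\theta)$ for all real $\lambda$. Since $\alpha^2\le2\alpha(\alpha-1)$,
\[
\E e^{\lambda\xi}\le e^{2h(\lambda-\delta)^2},\qquad\lambda\in\mathbb R .
\]
Next, $Z\le-\xi$. The inequalities
\[
e^\xi-\xi\le2\cosh\xi-1\le\cosh(\sqrt2\xi),\qquad2|\xi|\le1+\xi^2\le\cosh(\sqrt2\xi)
\]
give $H\le\cosh(\sqrt2\xi)\le e^{\xi^2}$. With an independent standard normal variable $\chi$,
\[
H^r\le\cosh(\sqrt2\xi)\,e^{\xi^2/12h}=\cosh(\sqrt2\xi)\,\E_\chi e^{\chi\xi/\sqrt{6h}} .
\]
Using $\E_\chi e^{(\chi+a)^2/3}=\sqrt3\,e^{a^2}$, we obtain
\[
\E H^r\le\max_\pm\E_\chi\exp\Big(\tfrac13\big(\chi+\sqrt{6h}(\pm\sqrt2-\delta)\big)^2\Big)\le\sqrt3\,e^{6(\sqrt2+1/4)^2h}\le\sqrt3\,e^{18h}.
\]
Since $18hr=18h+3/2$ and $\sqrt3<\frac25e^{3/2}$, this proves \eqref{eq:H}.

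Now let $\tau$ take values in $t_1>\dots>t_N$. A subscript $k$ denotes evaluation at $t_k$, so that $h_1<\dots<h_N$. The two expressions defining $A$ agree at exactly one point $h_*$, and $0.12<h_*<0.125$. Below $h_*$ we have $A(h)=60h$. Put $\omega(h)=e^{-A(h)}$, $\omega_k=\omega(h_k)$ and $\omega_{N+1}=0$.

\medskip\noindent\emph{Step 2: the range $h\ge h_*$.} For indices with $h_k\ge h_*$, define recursively
\[
Y_{N+1}=0,\qquad Y_k=(\omega_k-\omega_{k+1})\Lambda_k^\alpha+\E[Y_{k+1}\mid\G_k].
\]
This is a supermartingale, and $Y_k$ is a function of $X_{t_k}$. Since $\Lambda^\alpha$ is a submartingale, induction gives $Y_k\ge\omega_k\Lambda_k^\alpha$. By \eqref{eq:hyper} and \eqref{eq:H},
\begin{align}
\|Y_k\|_{r_k}&\le\sum_{j\ge k}(\omega_j-\omega_{j+1})e^{h_j+1/6}\le e^{1/6}\int_{h_k}^\infty e^v\,(-\omega'(v))\,dv\notag\\
&=e^{1/6-7}\frac{2+h_k}{(1+h_k)^2}=\omega_k\,e^{h_k+1/6}(2+h_k).\label{eq:Y}
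\end{align}
If $h_1\ge h_*$, then $\E Y_1\le1$ and optional sampling proves \eqref{eq:main}. Otherwise, since $h$ is continuous and tends to infinity as $t\downarrow0$, we may enlarge the grid so that $h_n=h_*$ for some $n$.

\medskip\noindent\emph{Step 3: the range $h\le h_*$.} Set $W_n=H_n+Y_n/\omega_n$. For $k<n$ set
\[
\varrho_k=e^{-30(h_{k+1}-h_k)},\qquad T_k=\E[W_{k+1}\mid\G_k],\qquad W_k=\max\{H_k,\varrho_kT_k\}.
\]
Each $W_k$ is a function of $X_{t_k}$. We prove by downward induction that
\begin{equation}\label{eq:W}
\|W_k\|_{r_k}\le e^{18h_k}.
\end{equation}
For $k=n$ we have $r_n<2$, so \eqref{eq:H} gives $\|H_n\|_{r_n}\le\sqrt{2/5}\,e^{18h_*}$. By \eqref{eq:Y},
\[
\|Y_n/\omega_n\|_{r_n}\le e^{h_*+1/6}(2+h_*)<3<\big(1-\sqrt{2/5}\big)e^{18h_*}.
\]
This proves \eqref{eq:W} for $k=n$.

Let $k<n$ and $r=r_k$. Since $T_k\ge\E[H_{k+1}\mid\G_k]\ge H_k$,
\[
W_k^r\le\varrho_k^rT_k^r+(1-\varrho_k^r)H_k^r .
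\]
The induction hypothesis and \eqref{eq:hyper} give $\|T_k\|_r\le e^{18h_{k+1}}$. With $z=e^{-r(h_{k+1}-h_k)}$, it follows from \eqref{eq:H} that
\[
e^{-18h_kr}\,\E W_k^r\le z^{12}+\tfrac25(1-z^{30})\le1 .
\]
The last step is the arithmetic--geometric mean inequality $z^{12}\le\frac25z^{30}+\frac35$. This proves \eqref{eq:W}.

\medskip\noindent\emph{Step 4: the supermartingale.} Define
\[
U_k=\omega_k(W_k-Z_k)\quad(k\le n),\qquad U_k=Y_k\quad(k>n).
\]
Since $W_k\ge H_k\ge\Lambda_k^\alpha+Z_k$, we have $U_k\ge\omega_k\Lambda_k^\alpha$ for all $k$. For $k<n$ we have $\omega_{k+1}=\varrho_k^2\omega_k$ and $(1+\varrho_k)Z_k\le\max\{2Z_k,0\}\le W_k$. Hence
\[
\E[U_{k+1}\mid\G_k]=\omega_k\varrho_k^2(T_k-Z_k)\le\omega_k(\varrho_kW_k-\varrho_k^2Z_k)\le U_k .
\]
Also $U_n\ge Y_n$, so $U$ is a supermartingale on the whole grid. By optional sampling, $\E Z_1=0$ and \eqref{eq:W},
\[
\E\big[\Lambda_\tau^\alpha e^{-A(h(\tau))}\big]\le\E U_1=e^{-60h_1}\E W_1\le1 .
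\]
\hfill$\square$

\subsection{Two local estimates}

Fix $o\in\m$, and take $\rho>0$ so small that $B(o,4\rho)$ is strongly convex. Write $B=B(o,\rho)$. Constants $C$ may depend on $o$, $\rho$ and the fixed data of the problem, and may change from line to line.

\begin{lemma}\label{lem:exit}
For $w\in B$, $t\le1$ and $0\le a\le2\rho$,
\[
\PP_w\Big(\sup_{s\le t}d(w,X_s)\ge a\Big)\le\exp\Big(-\frac{(a-C\sqrt t)_+^2}{4t}\Big).
\]
\end{lemma}

\begin{proof}
On $B(w,2\rho)$, the function $\psi=(d^2(w,\cdot)+t)^{1/2}$ satisfies $|\nabla\psi|\le1$ and $L\psi\le C/\sqrt t$. Stop $X$ on leaving this ball. For $s\le t$, It\^o's formula bounds $\psi(X_s)$ by $C\sqrt t$ plus a continuous forward martingale that starts at zero and has quadratic variation at most $2t$. The exponential martingale inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:far}
Let $\tau$ be a reverse stopping time with finitely many values in $(0,T]$, and let $F=\{X_\tau\notin B\}$. On $B(o,\rho/2)$, the Hessian of $x\mapsto\PP_x(F)$ has norm at most $CT$, where $C$ does not depend on $\tau$ or $T$.
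\end{lemma}

\begin{proof}
For each value $t_k$, the event $F\cap\{\tau=t_k\}$ belongs to $\G_{t_k}$. Let $f_k(z)$ be its probability for the diffusion started from $z$ at time $t_k$. Then $f_k=0$ on $B$. For $s\in\mathbb R$ put
\[
\psi(s,x)=\sum_{k:\,t_k>s}P_{t_k-s}f_k(x).
\]
The summands are probabilities of disjoint events for the diffusion started from $x$ at time $s$, so $0\le\psi\le1$. Since each $f_k$ vanishes on $B$, we have $(\partial_s+L)\psi=0$ on $\mathbb R\times B$ in the sense of distributions. Interior parabolic estimates show that $\psi$ is smooth there, with $|\partial_s\nabla^2\psi|\le C$ on $\mathbb R\times B(o,\rho/2)$. Finally, $\psi(T,\cdot)=0$ and $\psi(0,x)=\PP_x(F)$.
\end{proof}

We will also use $\Psi(\Lambda)=\Lambda^\alpha-1-\alpha(\Lambda-1)$. Taylor's formula gives, with $\ell=\log\Lambda$,
\begin{equation}\label{eq:Psi}
0\le\Psi(\Lambda)=\alpha(\alpha-1)\int_0^\ell(e^\ell-e^s)e^{(\alpha-1)s}\,ds\le\tfrac12\alpha(\alpha-1)\ell^2e^{\alpha|\ell|}.
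\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Choose $q>1$ with $q^3<b$, and fix $o\in\mathcal N$. Shrink $\rho$ so that the curvature is at least $-\kappa$ on $B(o,4\rho)$ and
\[
|\Log_az-\Log_aw|^2\le q\,d^2(z,w)\qquad\text{for }a,z,w\in B .
\]
By compactness it suffices to treat $y\in B(o,\rho/4)$. Assume $\alpha d\le c\le\rho/4$. Let $\gamma$ and $w=\gamma(\alpha)$ be as in the proof of Theorem~\ref{thm:exact}, so that $\gamma([0,\alpha])\subset B(o,\rho/2)$. Put $\mu=\alpha(\alpha-1)d^2\le c^2$.

By Lemma~\ref{lem:exit}, there is $T\le1/e$ such that, from any point of $B(o,\rho/2)$, the diffusion stays in $B$ until time $T$ with probability at least $1/2$. It suffices to treat finitely valued $\tau\le T$. Indeed, $\Lambda^\alpha$ is a submartingale, so
\[
\E_y\big[\Lambda_\tau^\alpha e^{-\mu\beta(\tau\wedge T)}\big]\le\E_y\big[\Lambda_{\tau\wedge T}^\alpha e^{-\mu\beta(\tau\wedge T)}\big],
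\]
and the general case follows on adding $\beta(T)$ to $C_0$. Let $F=\{X_\tau\notin B\}$. The constants $C_1,C_2,C_3$ below do not depend on $\alpha,x,y,\tau,C_0$, or on $c$ once $c$ is small.

\medskip\noindent\emph{Step 1: stopping inside $B$.} Let $z\in B$ and $v=\dot\gamma(s)/d$, and let $\xi^\perp$ be the part of $\Log_{\gamma(s)}z$ orthogonal to $v$. Hessian comparison and the inequality $a\coth a\le1+a^2/3$ give
\[
\tfrac12\nabla^2d^2(\cdot,z)(v,v)\le1+\tfrac\kappa3|\xi^\perp|^2 .
\]
Since $\Log_{\gamma(s)}w$ is parallel to $v$, we have $|\xi^\perp|^2\le q\,d^2(w,z)$. Proposition~\ref{prop:short} and \eqref{eq:convex} now show that, when $X_t\in B$ and $t\le T$,
\[
\Lambda_t^\alpha\le\Lambda_t^{w,y}\exp\Big(\mu\Big[\frac1{4t}+\frac{q\kappa\,d^2(w,X_t)}{12t}+C_1\Big]\Big).
\]
Set $D_t=\min\{d(w,X_t),2\rho\}$ and $\Xi=\sup_{t\le T}\big(qD_t^2/(4t)-b\LL(t)\big)_+$. By \eqref{eq:LR},
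\begin{equation}\label{eq:near0}
\E_y\big[\Lambda_\tau^\alpha e^{-\mu\beta(\tau)};F^c\big]\le e^{-\mu(C_0-C_1)}\,\E_w\big[e^{\mu\kappa\Xi/3};F^c\big].
\end{equation}

Let $s_j=q^{-j}T$. If $\Xi>a\ge0$, then $\sup_{t\le s_j}D_t^2>4s_j(a+b\LL(s_j))/q^2$ for some $j\ge0$. Lemma~\ref{lem:exit} implies $\PP_w(\sup_{t\le s}D_t\ge r)\le Ce^{-r^2/(4qs)}$. Therefore
\[
\PP_w(\Xi>a)\le Ce^{-a/q^3}\sum_{j\ge0}\big(\log(1/s_j)\big)^{-b/q^3}\le Ce^{-a/q^3}.
\]
For small $c$ it follows that $\E_we^{\mu\kappa\Xi/3}\le1+C_2\mu$. Suppose that $0\le\mu(C_0-C_1)\le1$. Since $\PP_w(F^c)\ge1/2$, inequality \eqref{eq:near0} yields
\begin{equation}\label{eq:near}
\E_y\big[\Lambda_\tau^\alpha e^{-\mu\beta(\tau)};F^c\big]\le\PP_w(F^c)-\tfrac14(C_0-C_1)\mu+C_2\mu .
\end{equation}

\medskip\noindent\emph{Step 2: stopping outside $B$.} By \eqref{eq:LR}, Lemma~\ref{lem:far} and \eqref{eq:convex},
\begin{align*}
\E_y[\Lambda_\tau^\alpha;F]&=\E_y[\Psi(\Lambda_\tau);F]+\alpha\PP_x(F)-(\alpha-1)\PP_y(F)\\
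&\le\E_y[\Psi(\Lambda_\tau);F]+\PP_w(F)+C\mu .
\end{align*}
Let $a>0$ be a small constant, require $c\le a$, and put $\lambda=4a/d\ge1$. By \eqref{eq:Psi},
\[
\Psi(\Lambda)\le\mu a^{-2}e^{2a|\ell|/d}\le\mu a^{-2}(\Lambda^\lambda+\Lambda^{-\lambda})^{1/2}.
\]
Let $t\le T$. The process $\Lambda^\lambda+\Lambda^{-\lambda}$ is a submartingale, so \eqref{eq:moment} at time $t/2$ gives
\[
\E_y[\Lambda_\tau^\lambda+\Lambda_\tau^{-\lambda};\tau>t/2]\le2e^{Ca^2/t}.
\]
Lemma~\ref{lem:exit} gives $\PP_y(F,\ \tau\le t)\le Ce^{-1/(Ct)}$. Apply Cauchy--Schwarz on $F\cap\{t/2<\tau\le t\}$ and sum over $t=2^{-j}T$. For $a$ small enough the series converges, and we obtain
\begin{equation}\label{eq:farbound}
\E_y[\Lambda_\tau^\alpha;F]\le\PP_w(F)+C_3\mu .
\end{equation}

Take $C_0=C_1+4(C_2+C_3)$, and shrink $c$ so that $c^2(C_0-C_1)\le1$. Adding \eqref{eq:near} and \eqref{eq:farbound} proves \eqref{eq:expost}. \hfill$\square$

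\subsection{Proof of Theorem~\ref{thm:lower}}

Take $o=y$, and fix a unit vector $v\in T_y\m$. In case (i), choose orthonormal vectors $v,e$ that span the given plane.

\medskip\noindent\emph{Step 1: reduction to Fisher information.} Let $\tau$ take finitely many values in $(0,T]$, and let $S_t=\langle\nabla\log p_t(y,X_t),v\rangle$. Put $x=\Exp_y(sv)$ and $\mu=\alpha(\alpha-1)s^2$. Since $\E_y\Lambda_\tau=1$, the hypothesis says that
\[
\E_y\big[e^{-\mu\beta(\tau)}\Psi(\Lambda_\tau)\big]\le\E_y\big[(1-e^{-\mu\beta(\tau)})(1+\alpha(\Lambda_\tau-1))\big].
\]
Divide by $\mu$ and let $s\to0$. On the left, $\Psi(\Lambda_\tau)/\mu\to S_\tau^2/2$ and Fatou's lemma applies. On the right, $\beta(\tau)$ is bounded and $\Lambda_\tau\to1$ in $L^1$ by Scheff\'e's lemma. Hence $\E_yS_\tau^2\le2\E_y\beta(\tau)$.

Let $F=\{X_\tau\notin B\}$. Differentiation under the integral over the bounded set $B$ shows that $\E_y[(\nabla^2p_\tau/p_\tau)(v,v);F^c]$ is the second derivative of $x\mapsto\PP_x(F^c)$ at $y$ in the direction $v$. By Lemma~\ref{lem:far}, its absolute value is at most $CT$. Define
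\[
\Gamma(t,z)=-\nabla^2\log p_t(y,z)(v,v)-2\beta(t).
\]
Since $S^2=(\nabla^2p/p-\nabla^2\log p)(v,v)$, we conclude that
\begin{equation}\label{eq:necessary}
\E_y[\Gamma(\tau,X_\tau);F^c]\le CT+2\E_y[\beta(\tau);F].
\end{equation}

\medskip\noindent\emph{Step 2: where to stop.} For $z\in B$ write $u=\Log_yz/\sqrt{2t}$. The Jacobi field expansion
\[
\tfrac12\nabla^2d^2(\cdot,\Exp_y\xi)(v,v)=1-\tfrac13\langle R(v,\xi)\xi,v\rangle+O(|\xi|^3)
\]
and Proposition~\ref{prop:short} give
\begin{equation}\label{eq:obs}
-\nabla^2\log p_t(y,z)(v,v)=\frac1{2t}-\frac13\langle R(v,u)u,v\rangle-c_v+O\big(\sqrt t(1+|u|^3)\big).
\end{equation}
Here $c_v=\nabla^2\log\Phi(y,y)(v,v)$, which equals $\Ric(v,v)/6$ when $V=0$.

Let $t_j=(j!)^{-2}$, so that $\LL(t_j)\sim\log j$. Suppose that the conclusion fails.
\begin{itemize}
\item In case (i), $2\beta(t)\le1/(2t)+\frac23\kappa b'\LL(t)$ for some $b'\in(0,1)$ and all small $t$. Choose $b\in(b',1)$, $a_j=\sqrt{2b\log j}\,e$ and $\delta=1$. For $|u-a_j|\le2\delta$, the curvature term in \eqref{eq:obs} is $\frac23\kappa b\log j+O(\sqrt{\log j})$.
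\item In case (ii), $2\beta(t)\le1/(2t)-c_v-2\eta$ for some $\eta>0$ and all small $t$. Choose $b=0$, $a_j=0$ and $\delta>0$ small.
\end{itemize}
In either case there is $\eta>0$ such that, for all large $j$ and all $z\in B$,
\begin{equation}\label{eq:gain}
\Gamma(t_j,z)\ge\eta\ \text{ if }|u-a_j|\le2\delta,\qquad\Gamma(t_j,z)\ge-C(\log j+|u|^2)\ \text{ always}.
\end{equation}

Call $j$ a success if $X_{t_j}\in B$ and $u_j=\Log_yX_{t_j}/\sqrt{2t_j}$ lies within $2\delta$ of $a_j$. Let $\tau=t_j$ for the smallest successful $j\in[J,2J]$. On the event $E_J$ that there is none, let $\tau=t_{2J}$. This is a reverse stopping time bounded by $T=t_J$.

\medskip\noindent\emph{Step 3: a success is likely.} Let $\zeta$ be the exit time from $B$. Before $\zeta$, the normal coordinates $\xi_t=\Log_yX_t$ solve
\[
d\xi_t=\sqrt2\,\sigma(\xi_t)\,dW_t+\nu(\xi_t)\,dt ,
\]
where $W$ is a standard Brownian motion in $\mathbb R^m$, $\sigma(\xi)=I+O(|\xi|^2)$ and $\nu$ is bounded. Hence $\E|\xi_{t\wedge\zeta}-\sqrt2W_{t\wedge\zeta}|^2\le Ct^2$. The vectors
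\[
\chi_j=\frac{W_{t_j}-W_{t_{j+1}}}{\sqrt{t_j-t_{j+1}}}
\]
are independent standard Gaussians. Since $t_{j+1}/t_j=(j+1)^{-2}$, we get $\E[|u_j-\chi_j|^2;\zeta>t_j]\le Cj^{-2}$. By the symmetry of balls,
\[
\PP(|\chi_j-a_j|\le\delta)\ge e^{-|a_j|^2/2}\,\PP(|\chi_j|\le\delta)\ge j^{-b}/C .
\]
Independence, Chebyshev's inequality and Lemma~\ref{lem:exit} now give
\[
\PP_y(E_J)\le e^{-J^{1-b}/C}+C\sum_{j\ge J}j^{-2}+\PP_y(\zeta\le t_J)=O(1/J).
\]

Lemma~\ref{lem:exit} also gives $\E_y[|u_j|^4;X_{t_j}\in B]\le C$. By \eqref{eq:gain} and Cauchy--Schwarz, the left side of \eqref{eq:necessary} is therefore at least $\eta-o(1)$ as $J\to\infty$. On $F$ we have $\tau=t_{2J}$ and $\beta(\tau)\le C/t_{2J}$, while $\PP_y(F)\le Ce^{-1/(Ct_{2J})}$. So the right side of \eqref{eq:necessary} tends to zero, which is a contradiction. \hfill$\square$

\end{document}
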